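# A One-Pass Proof of the Generalized Sauer Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haussler and Long determined how large a set of integer vectors of given pseudo-, graph or GC-dimension can be. We prove their theorem by an explicit injection into the extremal example: for each coordinate in turn, move the lowest point of every line in that direction to height zero. The same construction bounds the density of the one-inclusion hypergraph.

**Contents**

1. Introduction
2. Proofs of the results
3. An application
4. Conclusion

## 1. Introduction

Throughout, $0\le d\le m$ are integers, $N_1,\dots,N_m$ are positive integers, and $\mathbf N_m=\{1,\dots,m\}$.

The starting point is a theorem of Sauer [Sau72]; see also [She72] [VC71]. A set $F\subseteq\{0,1\}^m$ shatters $I\subseteq\mathbf N_m$ if its members show all $2^{|I|}$ patterns on $I$.

**Theorem 1.1 ([Sau72]):** *The largest subset of $\{0,1\}^m$ that shatters no set of more than $d$ indices has $\sum_{i=0}^d\binom mi$ elements.*

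For larger alphabets, asking for every pattern on $I$ leads to bounds exponential in $m$ [KM78] [Ste78] [Alo83]. Haussler and Long [HL91] obtained polynomial bounds for four notions that ask only for a two-way choice in each coordinate. Let

$$\emptyset\ne F\subseteq X=\prod_{i=1}^m\{0,\dots,N_i\}.$$

For each row of the table below, $F$ *shatters* $I$ with *witness* $y\in X$ if, for every $b\in\{0,1\}^I$, some $f\in F$ meets the stated condition at all $i\in I$. Such an $f$ *satisfies* $b$. In the last row the witness includes a second vector $z\in X$, with $z_i<y_i$ on $I$.

| Notion | if $b_i=1$ | if $b_i=0$ |
|---|---|---|
| P (pseudo) [Pol84] | $f_i\ge y_i$ | $f_i<y_i$ |
| G (graph) [Nat89] | $f_i=y_i$ | $f_i\ne y_i$ |
| GC [HL91] | $f_i=y_i$ | $f_i<y_i$ |
| N (Natarajan) [Nat89] | $f_i=y_i$ | $f_i=z_i$ |

Each notion gives a dimension, the largest size of a shattered set. Write $P_{\max}$, $G_{\max}$, $GC_{\max}$ and $N_{\max}$ for the largest size of a set $F\subseteq X$ whose corresponding dimension is at most $d$. The GC conditions imply both the P and the G conditions, so

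$$P_{\max}\le GC_{\max},\qquad G_{\max}\le GC_{\max}.\tag{1.1}$$

Our purpose is to give a simpler proof of the main theorem of [HL91].

**Theorem 1.2 ([HL91]):** *For all $d,m,N_1,\dots,N_m$ as above,*

$$G_{\max}=P_{\max}=GC_{\max}=\sum_{S\subseteq\mathbf N_m,\ |S|\le d}\ \prod_{k\in S}N_k.$$

Taking all $N_k$ equal gives the most familiar form.

**Corollary 1.3 ([HL91]):** *A subset of $\{0,\dots,N\}^m$ of P-, G- or GC-dimension at most $d$ has at most $\sum_{i=0}^d\binom miN^i$ elements.*

A small change in the proof recovers the companion estimate.

**Theorem 1.4 ([HL91]):** *With $S$ ranging over subsets of $\mathbf N_m$,*

$$\sum_{|S|\le d}\ \prod_{k\in S}N_k\ \le\ N_{\max}\ \le\ \sum_{|S|\le d}\ \prod_{k\in S}\binom{N_k+1}2.$$

Earlier arguments are of three kinds.

*Induction.* Haussler and Long use double induction on $m$ and $d$. They split $F$ into subfamilies, bound the dimension of each, and recombine the resulting sums. The idea of separating the lowest point of a line from its other points is theirs. Füredi and Sali [FS12, Section 3] unfold this kind of recursion into a branching process labelled by pairs of values, and count its leaves to prove a related bound. Theirs is the closest earlier argument known to us.

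*Linear algebra.* The P and G cases follow from spanning arguments for spaces of polynomials [Gur97] [SYZ14]. Hanneke, Meng, Moran and Shaeiri [HMMS26] prove a strengthening of Corollary 1.3, in terms of the DS dimension, by interpolation, induction and a triangularity argument.

*Shifting.* The method of Alon [Alo83] and Frankl [Fra83] packs all the points of each line into the lowest positions. For binary vectors, one shift per coordinate is known to suffice [ARS02] [Mor12], and Mészáros [Mes19] studies such a pass over larger alphabets. There, however, packing can create shattering that was not present before; see [BCDMY22] and the example in Section 2.

Our contribution is a shift that moves only the lowest point of each line. We know of no earlier use of it for this theorem. It keeps the vectors inside $X$, and after one pass every vector is itself a witness of shattering. The proof therefore needs no subfamilies, recurrence or polynomials, and it avoids the invariance and termination steps of the usual shifting proof. It uses no earlier result, not even Theorem 1.1.

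## 2. Proofs of the results

Write $\operatorname{supp}y=\{i:y_i\ne0\}$. The extremal example, taken from [HL91], is

$$B=\{y\in X:|\operatorname{supp}y|\le d\}.$$

Exactly $\prod_{k\in S}N_k$ vectors have support $S$, so $|B|$ is the sum in Theorem 1.2.

**Lemma 2.1:** *All four dimensions of $B$ are at most $d$.*

Proof: Suppose $B$ shatters $I$. At each $i\in I$ the two conditions exclude each other, so we can choose $b_i$ to name one that the value $0$ fails. A member of $B$ satisfying $b$ is nonzero throughout $I$. Hence $|I|\le d$. □

An *$i$-line* is a maximal set of vectors that agree outside coordinate $i$. The *height* of a point on it is its $i$th entry. The next lemma is the whole of the upper bound.

**Lemma 2.2:** *For each $F\subseteq X$ there are at least $|F|$ vectors $y\in X$ such that $F$ GC-shatters $\operatorname{supp}y$ with witness $y$.*

Proof: Put $F_0=F$. For $i=1,\dots,m$, obtain $F_i$ from $F_{i-1}$ by this rule:

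> On each $i$-line that meets $F_{i-1}$, move the lowest point of $F_{i-1}$ to height $0$.

No two points collide, so $|F_m|=|F|$.

Take $y\in F_m$ and $b\in\{0,1\}^{\operatorname{supp}y}$. Starting at $y$, we walk back through $F_{m-1},\dots,F_0$, passing from $F_i$ to $F_{i-1}$ along an $i$-line. No other step affects coordinate $i$, so this step begins at height $y_i$.

- If $y_i=0$, go to the lowest point of $F_{i-1}$ on the line.
- If $y_i>0$, the rule shows that the current point belongs to $F_{i-1}$ and has another point of $F_{i-1}$ below it. Stay if $b_i=1$, and go to such a lower point if $b_i=0$.

The walk ends at some $f\in F$. For each $i\in\operatorname{supp}y$ we have $f_i=y_i$ if $b_i=1$, and $f_i<y_i$ if $b_i=0$. Thus $f$ satisfies $b$. □

Proof (of Theorem 1.2): If $F$ has GC-dimension at most $d$, the vectors supplied by Lemma 2.2 lie in $B$, so $|F|\le|B|$. With Lemma 2.1 and (1.1), this gives

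$$|B|\ \le\ P_{\max},\,G_{\max}\ \le\ GC_{\max}\ \le\ |B|.\qquad\square$$

When every $N_i$ is $1$, Lemma 2.2 is Pajor's refinement [Paj85] of Theorem 1.1.

It matters that the other points stay where they are. The set $\{00,10,21,31\}$ has GC-dimension $1$, since the first entry determines the vector. Packing its $1$-lines produces the full square $\{00,10,01,11\}$, of dimension $2$. Our rule gives $F_1=\{00,10,01,31\}$ and then $F_2=\{00,10,01,30\}$, in which every support has size at most $1$.

For the N-dimension, the lower value must be recorded as well. The resulting argument is the branching process of [FS12] in different notation.

Proof (of Theorem 1.4): Lemma 2.1 gives the lower bound. For the upper bound, let $F_0=F$ have N-dimension at most $d$, and allow pairs as entries of vectors. Form $F_i$ from $F_{i-1}$, whose $i$th entries are still integers, as follows. On each occupied $i$-line, replace the least occupied height $u$ by $0$, and every other occupied height $v$ by the pair $(u,v)$. Distinct vectors remain distinct, so $|F_m|=|F|$.

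Walk back from any $w\in F_m$. If $w_i=0$, some replacement of the $i$th entry leads from $F_i$ into $F_{i-1}$. If $w_i=(u,v)$, both $u$ and $v$ do. Hence $F$ N-shatters the set $S$ of positions where $w$ holds a pair, and $|S|\le d$. For a given $S$ there are at most $\prod_{k\in S}\binom{N_k+1}2$ such vectors $w$. □

## 3. An application

The edges of the *one-inclusion hypergraph* of $F$ are the intersections of $F$ with lines that contain at least two of its points. The density of this hypergraph controls the error of one-inclusion prediction strategies, introduced for two labels in [HLW94]. Simon and Szörényi [SS10] bounded the density by the P-dimension, repairing an earlier proof, and by the G-dimension. Pabbaraju [Pab26] has since bounded it by the DS dimension, using algebra. Here we show that our shift carries Haussler's short binary argument [Hau95] over to the GC-dimension, and thus to the P- and G-dimensions.

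Let $\lambda_j(A)$ be the number of $j$-lines that meet $A\subseteq X$. If an edge with $r$ points has weight $r-1$, the total weight of the edges is

$$e(F)=\sum_{j=1}^m\bigl(|F|-\lambda_j(F)\bigr).$$

Let $F_0,\dots,F_m$ be the sets built in the proof of Lemma 2.2.

**Lemma 3.1:** *For all $i,j\in\mathbf N_m$, we have $\lambda_j(F_i)\le\lambda_j(F_{i-1})$.*

Proof: Equality holds if $j=i$. Otherwise, consider a plane obtained by fixing all coordinates except $i$ and $j$. At stage $i$ no point enters or leaves it, so we may assume that it meets $F_{i-1}$. Its occupied $j$-lines correspond to the set $U$ of $i$th entries of the points of $F_{i-1}$ in it. Every such point with entry $\min U$ is lowest on its $i$-line. After stage $i$, therefore, the $i$th entries lie in $(U\setminus\{\min U\})\cup\{0\}$, a set no larger than $U$. Now sum over the planes. □

**Theorem 3.2:** *If $F$ has GC-dimension at most $d$, then $e(F)\le d\,|F|$.*

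Proof: Distinct vectors with $j$th entry $0$ lie on distinct $j$-lines. By Lemma 3.1,

$$\lambda_j(F)\ge\lambda_j(F_m)\ge|\{y\in F_m:y_j=0\}|.$$

Subtract from $|F|=|F_m|$ and sum over $j$. Since $F_m\subseteq B$, we obtain

$$e(F)\le\sum_{y\in F_m}|\operatorname{supp}y|\le d\,|F|.\qquad\square$$

## 4. Conclusion

One pass through the coordinates maps any set of GC-dimension at most $d$ injectively into the vectors with at most $d$ nonzero entries. This proves the Haussler–Long theorem for all three dimensions and arbitrary alphabet sizes.

The argument does not close the gap in Theorem 1.4. Nor does it reach the DS-dimension inequality, for which [HMMS26] asks for a combinatorial proof. It would be interesting to know whether that inequality also comes from an explicit injection into $B$.
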